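# Markets, teams and hierarchies: The only ways to organize uncoupled learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth markets were proposed as one way to couple gradient-based learners so that their joint behavior is predictable. We find all the others. A mechanism fixes how $n$ players interact, and each player adds a private objective that makes its profit concave in its own action. We ask whether *any* smooth uncoupled learning rule, with any finite-dimensional memory, stabilizes the Nash equilibrium whenever it is unique. Under a rank condition, the answer is yes if and only if the mechanism is a feedforward hierarchy of smooth markets and of teams facing independent adversaries. In that case gradient ascent converges globally. No rank condition is needed for mechanisms that are summed over datapoints.

*"[…] well might we ask, why is there any organisation?"*
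– from **The Nature of the Firm** by Coase (1937)

## 1 Introduction

A designer who connects several learning agents chooses how they pay or penalize one another. The designer rarely knows what else each agent wants. Balduzzi et al. (2020) asked for constraints on the interactions that keep such a collective under control, and supplied one: in a smooth market (SM-game), all interactions are pairwise zero-sum. Potential games are another. It has been unclear whether the list of known organizing principles is short because we lack ideas, because we use the wrong algorithms, or because few exist.

We show that few exist. For high-dimensional concave learners we determine the complete list, and show that no learning rule in a broad class works for more mechanisms than gradient ascent does.

### 1.1 Overview

Section 2 calls a mechanism **learnable** if some uncoupled rule avoids instability in every game with a unique equilibrium that the mechanism generates. The requirement is weak: it is local, and the rule may be tailored to the mechanism.

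Section 3 calls a mechanism **organized** if it is a feedforward hierarchy of blocks, each of which is either a smooth market or a team whose adversaries do not interact with each other.

Section 4 introduces a local obstruction to learning, called a **knot**, and shows that a high-rank mechanism without knots is organized.

Section 5 contains the main result: **learnable and organized are equivalent** (theorem 6). It also characterizes two stronger guarantees.

| Guarantee, for all private objectives | Exactly when every block is |
|---|---|
| the equilibrium is unique | a market |
| gradient ascent converges for all learning rates | a market, or a team without adversaries |
| some uncoupled rule works | a market, or a team with independent adversaries |

### 1.2 Related work

Hart and Mas-Colell (2003) found a family of games with unique equilibria on which all memoryless uncoupled dynamics fail. Memory overcomes their example (Shamma and Arslan, 2005). Toonsi and Shamma (2025) showed that every regular completely mixed equilibrium is stabilized by some higher-order dynamics. They also gave two games, on different networks, that no payoff-based higher-order dynamics stabilizes simultaneously. Milionis et al. (2023) and Soleymani et al. (2026) obtain topological obstructions from continua of equilibria. These works exhibit particular hard games. We determine which interactions generate hard games.

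The closest characterization is due to Hofbauer and Hopkins (2005): a mixed equilibrium of a bimatrix game is stable under all perturbed best-response dynamics iff the game is equivalent to a zero-sum game. So and Ma (2025) study a related uniform stability for $n$ players. Both ask that *all* dynamics in a specific family work, whereas we ask whether *any* rule does. Gopalakrishnan et al. (2014) prove a necessity theorem of a similar flavor for existence of pure equilibria in cost sharing. Cai and Daskalakis (2011) show that mixing zero-sum and coordination edges is computationally hard on worst-case networks.

Our sufficiency proof combines known Lyapunov functions: squared gradient norms (Rosen, 1965; Balduzzi et al., 2020), potentials (Monderer and Shapley, 1996), and their two-timescale combinations (Lin et al., 2020; Doan, 2021). Teams with adversaries were studied computationally by Anagnostides et al. (2023) and Hollender et al. (2025). The new content of this paper is necessity.

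### 1.3 Caveats

Profits are concave in each player's own action. Without concavity, reasonable algorithms fail even in markets (Letcher, 2021). Rules are deterministic and autonomous, and come to rest at equilibrium. Randomized search (Hart and Mas-Colell, 2006) and explicitly time-dependent rules are not covered. Finally, we classify guarantees over *all* private objectives. An unlearnable mechanism still generates many easy games, and our hard games are close to degenerate.

### 1.4 Notation

Player $i$ controls $w_i\in\mathbb R^{d_i}$. A **P-matrix** is a square matrix whose principal minors are all positive. Proofs are in the appendix.

| | |
|---|---|
| profit | $\pi_i(w)=f_i(w_i)+g_i(w)$ |
| gradient | $\xi_i=\nabla_{w_i}\pi_i$ |
| influence of $j\ne i$ on $i$ | $B_{ij}=\partial\xi_i/\partial w_j$, which does not depend on $f_i$ |
| pencil of a pair | $\mathcal P_{ij}=\operatorname{span}\{B_{ij},B_{ji}^\top\}$ |

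## 2 Mechanisms

**Definition 1.** A **mechanism** is a tuple $g=(g_1,\dots,g_n)$ of $C^3$ functions on a product $W=\prod_i W_i$ of open convex sets. An **arena** is a product $D=\prod_iD_i$ of closed balls $D_i\subset W_i$ of positive radius. A private objective $f_i\in C^2(D_i)$ is **admissible** if, on $D$,

- $\nabla^2_{ii}\pi_i\prec0$, and
- $\xi_i$ points strictly into $D_i$ whenever $w_i\in\partial D_i$.

A **game** is an arena together with an admissible objective for each player.

In a game, best responses are unique and interior, and the Nash equilibria are the zeros of $\xi$. They exist by Brouwer's theorem. By Sard's theorem they are finite in number after a generic small linear change of the objectives. **Gradient ascent**, $\dot w_i=\eta_i\xi_i$ with learning rates $\eta_i>0$, never leaves $D$.

### 2.1 Learning rules

The mechanism and arena are public. Each player sees the actions of the others, but not their objectives.

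**Definition 2.** An **uncoupled rule** assigns to each admissible objective $f_i$ of each player a $C^1$ system with finite-dimensional state $z_i$,
$$\dot z_i=F_i(z_i,w_{-i}),\qquad w_i=o_i(z_i),$$
subject to two conditions.

- **Soundness.** If $w_{-i}$ is frozen, the system has exactly one rest point. There, $\partial F_i/\partial z_i$ is invertible and $w_i$ is the best response.
- **Regularity.** Let $w_i^*$ be the best response to $w^*_{-i}$, and replace $f_i$ by $f_i-\frac12(w_i-w_i^*)^\top\theta(w_i-w_i^*)$. The first derivatives of $F_i$ and $o_i$ at the rest point are $C^2$ functions of the symmetric matrix $\theta$ near $0$.

Soundness is natural because a player cannot tell frozen opponents from opponents at equilibrium. Gradient ascent, momentum, best-response dynamics, and anticipatory methods that filter the gradient are all uncoupled rules.

If a game has a unique equilibrium then the joint system has a unique rest point. The rule **fails** in the game if the linearization there has an eigenvalue with positive real part. The rest point is then unstable. By the center-stable manifold theorem (Shub, 1987, theorem III.7), it attracts only a null set of initial states. The discrete-time rule $z_i\leftarrow z_i+F_i$ is unstable too.

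**Definition 3.** A mechanism is **learnable** if on every arena there is an uncoupled rule that does not fail in any game with a unique equilibrium.

### 2.2 Richness

Low dimensions allow accidents. With two scalar players, best-response dynamics converge whatever the mechanism (see Ghosh, 2026, theorem 3.1). We exclude such cases.

**Definition 4.** A mechanism is **rich** if each $B_{ij}$ vanishes either everywhere or nowhere, and every nonzero matrix in every $\mathcal P_{ij}(w)$ has rank at least 20.

The constant does not depend on $n$ and is not optimized. Generic bilinear mechanisms are rich when all $d_i\geq21$.

### 2.3 Problems with mixing

Let actions lie in $\mathbb R^{20}$ and place the players on a graph. A *cooperative* edge pays $w_i^\top w_j$ to both ends. A *competitive* edge transfers that amount from one end to the other. Either kind of edge is harmless alone. Theorem 6 gives the following verdicts.

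**Example 1 (two partnerships).** A path with edges cooperative, competitive, cooperative is not learnable. It becomes learnable if any player is removed.

**Example 2 (a market with one partnership).** Let $k\geq3$ players compete around a cycle, and give one of them an outside cooperative partner. The mechanism is learnable iff $k$ is even.

**Example 3 (subjective values).** Let all edges be competitive, but let $i$ value its transfer with $j$ at a rate $\alpha_{ij}>0$. This is a near SM-game in the sense of Balduzzi et al. (2020, appendix C). It is learnable iff $\prod\alpha_{ij}/\alpha_{ji}=1$ around every cycle. Arbitrarily small arbitrage destroys the guarantee.

## 3 Markets, Teams and Hierarchies

Draw an arrow $j\to i$ if $B_{ij}\not\equiv0$. Two players are **adjacent** if an arrow joins them in either direction. The **blocks** are the strongly connected components of the graph. They form a hierarchy: they can be ordered so that no arrow leads to an earlier block.

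**Definition 5.** Let $C$ be a block. **Weights** are continuous, nowhere zero functions $\lambda_i(w)$, $i\in C$, that do not depend on $w_C$.

- $C$ is a **market** if there are positive weights with $\lambda_iB_{ij}=-\lambda_jB_{ji}^\top$ for all $i\neq j$ in $C$.
- $C$ is a **team** if there are weights with $\lambda_iB_{ij}=\lambda_jB_{ji}^\top$ for all $i\ne j$ in $C$, and no two players of negative weight are adjacent. Players of negative weight are the team's **adversaries**.

A mechanism is **organized** if every block is a market or a team.

Weights are exchange rates, which players higher in the hierarchy may control. The next lemma explains the names.

**Lemma 1.** *Fix the actions outside $C$, and ignore terms in $\pi_i$ that do not depend on $w_i$. If $C$ is a market then the profits $\lambda_i\pi_i$ form an SM-game:*
$$\lambda_i\pi_i=\tilde f_i(w_i)+\sum_{j\in C\setminus\{i\}}g_{ij}(w_i,w_j),\qquad g_{ij}+g_{ji}\equiv0.$$
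*If $C$ is a team then $\lambda_i\pi_i=\Phi$ for a single function $\Phi$, which adversaries minimize and the other players maximize.*

### 3.1 Examples of organized mechanisms

1. *Minimax GANs and population self-play* are markets.
2. *Modules trained on a shared loss* form a team.
3. *Adversarial training of a modular network*, with one adversary per datapoint, is a team with adversaries.
4. *Feeding one organized system into another through a stop-gradient* gives a hierarchy.

## 4 From Local to Global

Fix a point $w^*$ and a basis for each player. Let $B$ be the matrix of the bilinear forms $B_{ij}(w^*)$ in these bases, with zero diagonal blocks. The Jacobian of a game at $w^*$ is $-L$, where
$$L=H-B$$
and $H\succ0$ is block-diagonal. The mechanism determines $B$ and the players choose $H$.

Single out a set $P$ of coordinates, called **pivots**, and let $R$ be the rest. The Schur complement
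$$\Sigma(H)=L_{PP}-L_{PR}L_{RR}^{-1}L_{RP}$$
describes the pivots once all other coordinates have responded.

**Definition 6.** A **knot** at $w^*$ consists of bases, two pivots, and a block-diagonal $H^0\succ0$ such that:

1. $L_{RR}$ is a P-matrix and $\Sigma(H^0)=0$;
2. the derivative of $\Sigma$ at $H^0$, in symmetric block-diagonal directions, takes the values $I$ and $\Omega=\begin{pmatrix}0&\alpha\\-\beta&0\end{pmatrix}$ for some $\alpha,\beta>0$.

Near a knot, small private changes make the game rotate in either direction, and spiral inwards or outwards. The rotation prevents new equilibria from appearing. No rule can handle all the possibilities.

**Proposition 2 (knots defeat every rule).** *If a mechanism has a knot, then there is an arena on which every uncoupled rule fails in some game with a unique equilibrium.*

Knots are hard to avoid.

**Proposition 3 (local structure).** *If a rich mechanism has no knot at $w^*$, then each block satisfies the conditions for a market or a team at the point $w^*$, for some numbers $\lambda_i$.*

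The numbers could in principle vary arbitrarily with $w^*$, and then no global structure would follow. High rank rules this out.

**Proposition 4 (rigidity).** *A rich mechanism that satisfies the conclusion of proposition 3 at every point is organized.*

## 5 Dynamics of Mechanisms

Organized mechanisms behave well whether or not they are rich. Let $\mu_j>0$ be the smallest eigenvalue of $-\nabla_{jj}^2\pi_j$ over the arena. Player $j$ can compute it alone.

**Theorem 5 (convergence).** *Fix an organized mechanism and an arena. There is a constant $K>0$ with the following property. In each team with adversaries, let every adversary use a learning rate $\eta_j\geq K/\mu_j^2$ and let the other players use rate 1. Let all remaining learning rates be arbitrary. Then, in every game with finitely many equilibria, gradient ascent converges to a Nash equilibrium from every initial point.*

### 5.1 The classification

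**Theorem 6 (main theorem).** *For a rich mechanism, the following are equivalent.*

1. *The mechanism is learnable.*
2. *The mechanism is organized.*
3. *On every arena there is an uncoupled rule, consisting of gradient ascent with privately chosen constant learning rates, that converges to a Nash equilibrium from every initial point of every game with finitely many equilibria.*

Thus a local guarantee for an arbitrary rule implies a global guarantee for the simplest one.

### 5.2 Learning rates and uniqueness

**Theorem 7.** *Let the mechanism be rich.*

1. *Gradient ascent converges to a Nash equilibrium for all learning rates and initial points, in all games with finitely many equilibria, iff every block is a market or a team without adversaries.*
2. *Every game has a unique equilibrium iff every block is a market.*

The second part identifies the guarantee that only smooth markets and their hierarchies provide.

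### 5.3 Mechanisms applied to data

In machine learning a mechanism is often specified on the outputs for one datapoint and then summed. Define
$$g_i^{(m)}(w^1,\dots,w^m)=\sum_{k=1}^m g_i(w^k),$$
where player $i$ controls $(w_i^1,\dots,w_i^m)$. Private objectives may couple the datapoints.

**Corollary 8.** *Let $g$ be any mechanism, of any dimensions and ranks. Then $g^{(m)}$ is learnable for all $m$ iff $g$ is organized with constant weights.*

## 6 Discussion

Smooth markets are one of two kinds of feedback that can be guaranteed to work for arbitrary concave agents. The other is a team with independent adversaries. The two can be stacked, but they cannot in general be joined in a loop. Whether a design is safe can be read from its influence graph and the ratios of its mixed second derivatives.

A designer who needs any other mechanism must give up one of our assumptions. The options include restricting private objectives, keeping interactions low-rank, using randomized or time-dependent rules, and letting agents follow each other's gradients in ways that violate soundness. Adding memory to each agent's optimizer is not enough.

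---

# APPENDIX

## A Proofs for section 3

**Proof of lemma 1.** For a team, the field $(\lambda_i\xi_i)_{i\in C}$ has symmetric Jacobian on a convex set, so it is a gradient $\nabla\Phi$.

For a market, take directions $u,v,z$ belonging to distinct players $i,j,k\in C$, and set $T_l=\lambda_l\partial_u\partial_v\partial_zg_l$. The market identities give $T_i=-T_j=T_k=-T_i$. Hence $T_i=0$, and $B_{ij}$ depends only on $(w_i,w_j)$. Translate so that $0\in W$, and define
$$g_{ij}=\int_0^1\!\!\int_0^1\lambda_i\,w_i^\top B_{ij}(sw_i,tw_j)\,w_j\,ds\,dt .$$
Then $g_{ij}=-g_{ji}$. Also $g_{ij}$ is a mixed second difference of $\lambda_ig_i$, so its mixed Hessian is $\lambda_iB_{ij}$. Therefore the $w_i$-gradient of $\lambda_i\pi_i-\sum_jg_{ij}$ depends only on $w_i$. ∎

## B Knots defeat every rule

We first turn matrices into games. For a vector $x$ of pivot coordinates write $\phi(x)=(|x_p|x_p)_{p\in P}$.

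**Lemma 9 (localization).** *Fix $w^*$, bases, pivots, and a compact set $\mathcal H$ of block-diagonal positive definite matrices. There is an arena and, for each $H\in\mathcal H$, a game on it with an equilibrium at $w^*$ and Jacobian $B-H$ there. Changing $H$ changes $f_i$ only by the corresponding quadratic form in $w_i-w_i^*$.*

*Suppose also that there is $\nu>0$ such that, for all $H\in\mathcal H$, $L_{RR}$ is a P-matrix and*
$$\|\Sigma(H)x+\phi(x)\|\geq\nu\|x\|^2\quad\text{for all }x.\tag{1}$$
*Then the games can be chosen so that $w^*$ is their only equilibrium.*

*Proof.* Let $U_i$ be the basis matrices. We choose $\kappa$ small, then $\rho$ large, then $\delta$ small. The positive constants $c,c'$ below are independent of these choices and of $H$. Write $w_i=w_i^*+\delta U_iv_i$, let $D_i$ be the ball of radius $\delta\rho$ about $w_i^*$, and set
$$f_i=-g_i(w_i,w_{-i}^*)-\delta^2\Big(\tfrac12v_i^\top H_iv_i+\tfrac13\sum_{\gamma}k_\gamma|v_\gamma|^3\Big).$$
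The sum is over player $i$'s coordinates, with $k_\gamma=1$ on pivots and $k_\gamma=\kappa$ elsewhere. This function is $C^2$. Since $g$ is $C^3$,
$$\delta^{-1}U^\top\xi=-Lv-(k_\gamma|v_\gamma|v_\gamma)_\gamma+e(v),\qquad\|e(v)\|\le c'\delta\|v\|^2.\tag{2}$$

Moreover $U_i^\top\nabla_{ii}^2\pi_iU_i\preceq-H_i+c'\delta\rho I\prec0$. When $w_i\in\partial D_i$, the inner product of $v_i$ with block $i$ of (2) is at most $c'\rho^2-c\kappa\rho^3+c'\delta\rho^3<0$. This inner product is a positive multiple of $\langle w_i-w_i^*,\xi_i\rangle$. So the objectives are admissible, which proves the first part.

For the second part, let $T=\operatorname{diag}(t_\gamma)\succeq0$. Expanding in principal minors gives $\det(L_{RR}+T)\geq c\prod(1+t_\gamma)$. Each cofactor has absolute value at most $c'\prod(1+t_\gamma)$. Hence $(L_{RR}+T)^{-1}$ is bounded uniformly in $T$.

Let $v=(x,u)$ be an equilibrium, split into pivots and the rest, and put $T=\kappa\operatorname{diag}(|u_\gamma|)$. The $R$-rows of (2) read
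$$(L_{RR}+T)u=-L_{RP}x+e_R.$$
Since $\|e\|\le c'\delta\rho\|v\|$ and $\delta\rho$ is small, we get $\|u\|\le c'\|x\|$. Substituting into the $P$-rows gives
$$\Sigma x+\phi(x)=e_P-L_{PR}L_{RR}^{-1}(e_R-Tu).$$
The right side has norm at most $c'(\kappa+\delta)\|x\|^2$. For small $\kappa$ and $\delta$, (1) forces $x=0$, and so $u=0$. ∎

Call a matrix **semistable** if no eigenvalue has positive real part.

**Lemma 10 (two lines).** *Let $M(t)$ be a $C^2$ family of real square matrices, for $t$ near $0\in\mathbb R^2$. Suppose that $\dim\ker M(0)=2$ and $\det(-M(t))=Q(t)+o(\|t\|^2)$, where $Q$ is a definite quadratic form. Then $M(t)$ cannot be semistable for all small $t\neq0$ on two distinct lines through the origin.*

*Proof.* Suppose it is. Write $p(s,t)=\det(sI-M(t))=\sum_kp_k(t)s^k$. A monic real polynomial with all roots in the closed left half-plane has nonnegative coefficients. So $p_k\geq0$ on both lines. In particular $Q$ is positive definite.

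There are constant invertible matrices that, multiplied on the left and right, turn $M(0)$ into $0_{2\times2}\oplus I$. Taking a Schur complement gives $p=\psi\det S$ near the origin, where $\psi(0,0)\neq0$ and $S(s,t)$ is a $C^2$ family of $2\times2$ matrices with $S(0,0)=0$. Thus $p_1(0)=0$, and the quadratic part of $p$ is
$$q(s,t)=\psi(0,0)\det\big(dS(s,t)\big)=Q(t)+s\,\nabla p_1(0)\cdot t+p_2(0)s^2,$$
where $dS$ is the derivative at the origin. The first column of $dS$ is a linear map $\mathbb R^3\to\mathbb R^2$, so it has a kernel. Hence $q$ is not positive definite.

On each line $p_1$ has a minimum at $0$, so $\nabla p_1(0)=0$. It follows that $p_2(0)\le0$, and therefore $p_2(0)=0$. Along either line $p_1$ and $p_2$ are nonnegative $C^2$ functions that vanish at $0$, so both are $O(\|t\|^2)$. Since $p_0\geq c\|t\|^2$, the ratios $e_1=p_1/p_0$ and $e_2=p_2/p_0$ stay bounded.

Let $s_k$ be the eigenvalues of $M(t)$ and put $u_k=-1/s_k$. Then $\operatorname{Re}u_k\geq0$, $\sum u_k=e_1$ and $\sum u_k^2=e_1^2-2e_2$. Therefore
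$$\sum|u_k|^2=2\sum(\operatorname{Re}u_k)^2-\sum u_k^2\le e_1^2+2e_2.$$
So the eigenvalues stay away from zero as $t\to0$ along the line. This contradicts $\det M(0)=0$. ∎

**Proof of proposition 2.** Choose an affine family $H(t)$ through $H^0$ with
$$\Sigma(H(t))=t_1\Omega+t_2I+O(\|t\|^2).$$
Then $L(0)$ has a two-dimensional kernel, and
$$\det L(t)=\det L_{RR}(0)\cdot(\alpha\beta t_1^2+t_2^2)+O(\|t\|^3).\tag{3}$$

*The games.* We have $\det[\Omega x,\phi(x)]=\beta|x_1|^3+\alpha|x_2|^3$. By homogeneity, $\det[\tilde\Omega x,\phi(x)]\geq c\|x\|^3$ for all $\tilde\Omega$ near $\Omega$. Fix a small $\tau>0$. On short closed segments about $0$ of the two lines $t=\epsilon(1,\pm\tau)$, we have $\Sigma=\epsilon\tilde\Omega$ for such a matrix $\tilde\Omega$. So
$$\det[\tilde\Omega x,\ \Sigma x+\phi(x)]\geq c\|x\|^3,$$
which gives (1) uniformly, for both signs of $\epsilon$. Lemma 9 provides an arena, and games along both segments whose only equilibrium is $w^*$. Admissibility is an open condition, so the same formula defines games for all small $t$.

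*The rule.* Linearize any uncoupled rule at its rest point above $w^*$. Put $A=\operatorname{diag}(\partial F_i/\partial z_i)$ and $E=\operatorname{diag}(\partial o_i/\partial z_i)$. Let $G=(\partial F_i/\partial w_j)$, with zero diagonal blocks. The joint linearization is $M=A+GE$, which is $C^2$ in $t$ by regularity.

The derivative of the best-response map is $H^{-1}B$. By soundness and the implicit function theorem it also equals $-EA^{-1}G$. Hence
$$I+EA^{-1}G=H^{-1}L.$$
Matrices $I+XY$ and $I+YX$ have the same determinant and kernel dimension. Since $M=A(I+A^{-1}GE)$, we obtain $\dim\ker M(0)=2$ and
$$\det(-M)=\frac{\det(-A)}{\det H}\,\det L.$$
By (3) and lemma 10, the rule fails somewhere on the two segments. ∎

## C Finding knots

Throughout, the mechanism is rich and all matrices are evaluated at $w^*$.

### C.1 Circuits

A **circuit** is a finite set of nodes, each hosted by a player in one block of size at least two, together with a matrix $L$ indexed by the nodes. We require:

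- the diagonal of $L$ is positive;
- $L_{\gamma\gamma'}=0$ for distinct nodes with the same host;
- if $\gamma,\gamma'$ have hosts $i\neq j$ and $rB_{ij}+sB_{ji}^\top=0$, then $rL_{\gamma\gamma'}+sL_{\gamma'\gamma}=0$.

The **load** of a host $i$ is the sum of $\dim\mathcal P_{ij}$ over all nodes with hosts $j\neq i$. A circuit is **small** if every host has load at most 9 and at most 9 nodes.

**Lemma 11 (realization).** *For a small circuit there are vectors $u_\gamma$ in the action spaces of the hosts, linearly independent for each host, such that $u_\gamma^\top B_{ij}u_{\gamma'}=-L_{\gamma\gamma'}$ whenever $\gamma,\gamma'$ have hosts $i\neq j$.*

*Proof.* We choose the vectors one at a time and generically, in the manner of Lovász et al. (1989). For each host $i$ we maintain that the following map is injective:
$$(X_{\gamma'})\mapsto\sum_{\gamma'} X_{\gamma'}u_{\gamma'}\in\mathbb R^{d_i}.$$
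Here $\gamma'$ runs over the nodes already treated with hosts $j\ne i$, and $X_{\gamma'}\in\mathcal P_{ij}$. Let $V_i$ be the image, so $\dim V_i\le9$.

Consider a new node $\gamma$ at $i$. The required equations prescribe the functional $X\mapsto u_\gamma^\top Xu_{\gamma'}$ on $\mathcal P_{ij}$ for each earlier $\gamma'$ hosted elsewhere. The prescription is well defined by the third circuit condition. By injectivity, the solutions form a nonempty affine space $\mathcal A$ of codimension at most 9.

Injectivity at another host $j$ is lost only if $Xu_\gamma\in V_j$ for some nonzero $X\in\mathcal P_{ji}$. For fixed $X$, this condition has codimension at least $20-9-9=2$ in $\mathcal A$. Up to scale, $X$ ranges over at most one parameter. So a generic $u_\gamma\in\mathcal A$ preserves injectivity. Since $\dim\mathcal A\geq11$, it is also independent of the earlier vectors at $i$. ∎

**Stiffening.** Complete these vectors to bases for all players. Let $\theta$ be a symmetric matrix on the nodes that vanishes between different hosts. Take $H=\operatorname{diag}(L)+\theta$ on the set $N$ of nodes, and $H=\sigma^{-1}I$ on the set $O$ of other coordinates. Write $\hat L=H-B$. For small $\theta$ and $\sigma>0$ we have $H\succ0$, and:

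**(S1)** For $N'\subset N$ and $O'\subset O$, the principal minor of $\hat L$ on $N'\cup O'$ is $\sigma^{-|O'|}(\det L_{N'N'}+o(1))$ as $(\theta,\sigma)\to0$.

**(S2)** The Schur complement of $\hat L$ on the nodes is $L+\theta-\sigma B_{NO}(I-\sigma B_{OO})^{-1}B_{ON}$, which is analytic at $\sigma=0$.

### C.2 Loops

A **loop** is a circuit with one pivot such that $\det L=0$ and deleting the pivot leaves a P-matrix. It has unique right and left null vectors $x,y$ that equal 1 at the pivot.

Take two loops whose direct sum $L\oplus L'$ is small, and stiffen it. By (S2), the Schur complement $\Sigma(\theta,\sigma)$ on the two pivots is analytic near the origin, and $\Sigma(0,0)=0$. Its derivative there in the direction $\theta$ is $[y,y']^\top\theta\,[x,x']$, where the null vectors are padded with zeros.

Varying the diagonal entries at the pivots produces all diagonal matrices. Now let nodes $\gamma$ of $L$ and $\gamma'$ of $L'$ share a host. Varying $\theta_{\gamma\gamma'}=\theta_{\gamma'\gamma}$ produces the off-diagonal entries
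$$(\Sigma_{12},\Sigma_{21})=(y_\gamma x'_{\gamma'},\ y'_{\gamma'}x_\gamma).$$
Call this vector a **link**.

**Lemma 12.** *Let $\mathcal S$ be a linear space of $2\times2$ matrices containing $I$ and some $\Omega$ as in definition 6. Suppose $\Sigma(\theta,\sigma)$ takes values in $\mathcal S$, and $\partial_\theta\Sigma(0,0)$ is onto $\mathcal S$. Then there is a knot. In particular, there is a knot if the links span $\mathbb R^2$.*

*Proof.* The implicit function theorem gives $\theta(\sigma)\to0$ with $\Sigma(\theta(\sigma),\sigma)=0$. For small $\sigma>0$ the derivative is still onto $\mathcal S$, and $\hat L_{RR}$ is a P-matrix by (S1). ∎

If $j\to i$ is an arrow and $\dim\mathcal P_{ij}=1$, define its **gain** $c_{ij}$ by
$$B_{ji}^\top=c_{ij}B_{ij}.$$
The gain is zero iff there is no reverse arrow. Otherwise $c_{ji}=1/c_{ij}$. The gain of a walk is the product of the gains of its arrows.

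**The loop of a walk.** Take a directed walk $i_0\to\dots\to i_k$ with gains $c_1,\dots,c_k$, where $c_1>0$. Place node $s$ at $i_s$ and make node 0 the pivot. For $s\geq1$ set
$$L_{s,s-1}=-1,\qquad L_{s-1,s}=-c_s,\qquad L_{ss}=h.$$
All other off-diagonal entries are zero. For large $h$, deleting the pivot leaves a P-matrix.

Solve rows $1,\dots,k$ of $Lx=0$ with $x_0=1$. Then $x_1$ is a diagonal entry of the inverse of a P-matrix, so $x_1>0$. Setting $L_{00}=c_1x_1>0$ gives a loop. We have $x_k\neq0$, since otherwise rows $k,k-1,\dots,1$ would force $x_0=0$. Finally, $\operatorname{diag}(1,c_1,c_1c_2,\dots)L$ is symmetric, so $y_s=c_1\cdots c_s\,x_s$. Therefore:

**(W)** If two such walks end at the same player and have gains $m,m'$, then their last nodes give a link that is a nonzero multiple of $(m,m')$. If they start at the same player, their pivots give the link $(1,1)$.

Consequently, two such walks with the same endpoints and different gains yield a knot, provided the circuit is small.

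### C.3 Proof of proposition 3

A block with one player is a market. Consider a larger block $C$. Every circuit below has at most four nodes per host, so we only check loads.

**Step 1: every arrow in $C$ has a gain.** Suppose $\dim\mathcal P_{ij}=2$. The third circuit condition is then empty for this pair. So we may build the loop of the walk $j\to i$ twice, once with $c_1=1$ and once with $c_1=2$. The loads are 4, and (W) gives a knot.

From now on, the load of a host is the number of nodes at adjacent players.

**Step 2: every cycle has gain $\pm1$.** Otherwise take a shortest directed cycle whose gain is not $\pm1$. It has length $k\geq3$.

The cycle has no chords. Indeed, a chord closes a shorter cycle, which must have gain $\pm1$. So the chord has nonzero gain and is reversible. Its reverse closes the complementary shorter cycle. The gains of the two shorter cycles multiply to the gain of the original, a contradiction.

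Suppose the cycle has an arrow $a\to b$ of positive gain. Compare the walk $a\to b$ with the walk that then continues once around the cycle. Their gains differ and the loads are at most 6, so there is a knot.

Suppose instead that all gains on the cycle are nonpositive. Number its players modulo $k$, and let $c_s\le0$ be the gain of $s-1\to s$. Place one node at each player and set
$$L_{s,s-1}=-b_s,\qquad L_{s-1,s}=-c_sb_s,\qquad L_{ss}=b_s+c_{s+1}b_{s+1}.$$
The linear map from $b$ to the diagonal is invertible, because $\prod(-c_s)\neq1$. So we can choose $b$, with no zero entry, to make the diagonal positive. Then $L\mathbf 1=0$. Deleting node $k$ leaves a tridiagonal matrix with positive diagonal and $L_{s,s-1}L_{s-1,s}\le0$. This is a P-matrix by the three-term recurrence for determinants. Thus $L$ is a loop with pivot $k$ and $x=\mathbf 1$.

For each $x'$ near $\mathbf 1$ with $x'_k=1$, adjust the diagonal of $L$ to obtain a loop $L'$ with $L'x'=0$. The sum $L\oplus L'$ has loads 4. Its links are $(y_sx'_s,\,y'_s)$, and the link at the pivots is $(1,1)$.

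Suppose the links fail to span $\mathbb R^2$ for every such $x'$. Then $y'=Yx'$, where $Y=\operatorname{diag}(y)$. Hence
$$0=(YL'-L'^\top Y)x'=(YL-L^\top Y)x'.$$
The vectors $x'$ span $\mathbb R^k$, so $YL$ is symmetric. This says $y_s=c_sy_{s-1}$ for all $s$. Since $y_k=1$, it forces $\prod c_s=1$, a contradiction. So again there is a knot.

By step 2, all arrows in $C$ are reversible. If all gains are negative, the equations $\lambda_i=|c_{ij}|\lambda_j$ have a positive solution, and the market conditions hold. So assume some arrow $a\to b$ has positive gain. Set $\lambda_b=1$, and define the other $\lambda_i$ by imposing $\lambda_i=c_{ij}\lambda_j$ along a breadth-first tree rooted at $b$. We will use that any player is adjacent to at most three vertices of a shortest path.

**Step 3: $\lambda_i=c_{ij}\lambda_j$ on every arrow.** Suppose $j\to i$ violates the equation. Compare the walk $a\to b$ with the walk that continues along the tree to $j$, crosses to $i$, and returns along the tree to $b$. The ratio of their gains is $\lambda_jc_{ij}/\lambda_i\neq1$. The nodes consist of two shortest paths and three further nodes, so loads are at most 9. There is a knot.

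**Step 4: no two players of negative weight are adjacent.** Suppose $a'\to b'$ joins two such players. Its gain is positive. Take the loop of $a\to b$, and the loop of $a'\to b'$ followed by a shortest path to $b$. Loads are at most 6. By (W), the last nodes give a link proportional to $(1/\lambda_a,1/\lambda_{a'})$. Its entries have opposite signs. Let
$$\mathcal S=\{\Sigma:\lambda_a\Sigma_{12}=\lambda_{a'}\Sigma_{21}\}.$$
This space is spanned by the link and the diagonal matrices, and it contains a matrix $\Omega$.

It remains to check that $\Sigma(\theta,\sigma)\in\mathcal S$. The matrix $\hat L$ is block-triangular along the hierarchy, so its Schur complement on pivots in $C$ depends only on $\hat L_{CC}$. By step 3, $\operatorname{diag}(\lambda_iI)\hat L_{CC}$ is symmetric. Hence $\operatorname{diag}(\lambda_a,\lambda_{a'})\Sigma$ is symmetric. Lemma 12 gives a knot.

Steps 3 and 4 are the team conditions. ∎

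### C.4 Proof of proposition 4

Fix a block $C$. By assumption, every arrow in $C$ has a nowhere zero gain $c_{ij}(w)$, and every cycle has gain $\pm1$. The gains are $C^1$ because $B_{ij}$ never vanishes. If $u,v$ are directions of players $i,j$, then
$$\partial_u\partial_vg_j=c_{ij}\,\partial_u\partial_vg_i.\tag{4}$$
We show that $c_{ij}$ does not depend on $w_C$.

Differentiate (4) along another direction $u'$ of player $i$ and use symmetry of third derivatives:
$$(\partial_{u'}c_{ij})\,u^\top B_{ij}v=(\partial_uc_{ij})\,u'^\top B_{ij}v.$$
If $\partial_{u'}c_{ij}\neq0$, then $B_{ij}$ has rank at most one. So $c_{ij}$ does not depend on $w_i$, nor, by symmetry, on $w_j$. (This is the classical argument that a conformal factor between symplectic forms is constant in dimension at least four.)

Now let $k$ be a third player in $C$. There are three cases.

- If $k$ is adjacent to neither $i$ nor $j$, then $B_{ij}$ and $B_{ji}$ do not depend on $w_k$.
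- If $k$ is adjacent to both, then $c_{ij}=\pm c_{ik}c_{kj}$, which does not depend on $w_k$ by the previous paragraph.
- Otherwise we may assume $k$ is adjacent to $i$ only. For a direction $z$ of player $k$ we have $\partial_v\partial_zg_j=\partial_v\partial_zg_k=0$. Computing $\partial_u\partial_v\partial_zg_i$ from (4) in two ways gives
$$(\partial_zc_{ji})\,\partial_u\partial_vg_j=(\partial_vc_{ki})\,\partial_u\partial_zg_k.$$
For fixed $z$, the right side has rank at most one as a form in $(u,v)$. Hence $\partial_zc_{ji}=0$.

The signs of the gains are constant because $W$ is connected. If all are negative, products of their absolute values along a spanning tree are market weights. Otherwise some arrow $a\to b$ has positive gain. The team conditions then hold at every point, with $\lambda_b>0$. After normalizing $\lambda_b=1$, the $\lambda_i$ are products of gains along a spanning tree, so they are weights. ∎

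## D Proofs for section 5

**Proof of theorem 5.** First fix the actions outside a block $C$. We give a function $V$ with $\dot V<0$ wherever $\xi_C\neq0$.

*Markets.* Take the aggregate forecast $V=\frac12\sum_{i\in C}\lambda_i\eta_i\|\xi_i\|^2$. The cross terms cancel, leaving
$$\dot V=\sum_i\lambda_i\eta_i^2\,\xi_i^\top(\nabla_{ii}^2\pi_i)\xi_i.$$

*Teams without adversaries.* Take $V=-\Phi$, so that $\dot V=-\sum_i\lambda_i\eta_i\|\xi_i\|^2$.

*Teams with adversaries.* Let $T$ be the players of positive weight, with least weight $\lambda_{\min}$, and let $j$ range over the adversaries. Let $\ell$ bound the norms of the block rows $(B_{ji})_{i\in T}$ on $D$. Take
$$V=-\Phi+\sum_j\frac{|\lambda_j|}{\mu_j}\|\xi_j\|^2.$$
Adversaries do not influence each other, so
$$\begin{aligned}\dot V&\le-\lambda_{\min}\|\xi_T\|^2+\sum_j|\lambda_j|\Big(-\eta_j\|\xi_j\|^2+\frac{2\ell}{\mu_j}\|\xi_j\|\|\xi_T\|\Big)\\&\le-\Big(\lambda_{\min}-\frac{2\ell^2}{K}\sum_j|\lambda_j|\Big)\|\xi_T\|^2-\frac12\sum_j|\lambda_j|\eta_j\|\xi_j\|^2.\end{aligned}$$
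The weights are continuous and $D$ is compact. So one $K$, independent of the objectives, makes the first bracket positive throughout $D$ for every block.

Now proceed down the hierarchy. Suppose the blocks before $C$ converge to a point $\bar w$ where their gradients vanish. Then $w_C$ follows gradient ascent against $\bar w$, with an error that tends to zero. By Grönwall's inequality it is an asymptotic pseudotrajectory of that limiting system.

Each rest point of the limiting system extends to a Nash equilibrium of the whole game, by Brouwer's theorem applied to the later blocks. So there are finitely many. A precompact asymptotic pseudotrajectory of a semiflow with a strict Lyapunov function and finitely many rest points converges to one of them (Benaïm, 1999, corollary 6.6). This completes the induction. ∎

**Proof of theorem 6.**

$1\Rightarrow2$. A learnable mechanism has no knots by proposition 2. It is therefore organized by propositions 3 and 4.

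$2\Rightarrow3$. Use theorem 5. Gradient ascent is sound, so we only need a regular choice of the adversaries' learning rates. Group player $j$'s admissible objectives into classes that differ by polynomials of degree at most two. Each class is an open subset of a finite-dimensional affine space, on which $K/\mu_j^2$ is continuous. On each class, take $\eta_j$ to be a smooth majorant. All other players use rate 1.

$3\Rightarrow1$. A rule that fails attracts only a null set to the equilibrium. ∎

**Proof of theorem 7.**

*Part 1.* Sufficiency is theorem 5. If the mechanism is not organized then it has a knot, so gradient ascent with unit rates fails in some game with a unique equilibrium.

It remains to consider a team that has adversaries and is not a market. It has arrows of both positive and negative gain. Since it is connected, it contains a walk $a\to b\to j$ with gains $c_1>0>c_2$. Stiffen the circuit
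$$L=\begin{pmatrix}h&-c_1&0\\-1&1&-c_2\\0&-1&1\end{pmatrix},\qquad\frac{c_1}{1-c_2}<h<c_1,$$
with the first node as pivot, $\theta=0$ and $\sigma$ small. Then $\hat L_{RR}$ is a P-matrix and $\Sigma>0$, so (1) holds. Lemma 9 gives a game with a unique equilibrium.

Since $h<c_1$, (S1) shows that the principal submatrix of $\hat L$ on players $a,b$ has negative determinant. The sign is unchanged by returning to the original bases. So the corresponding submatrix of the game Jacobian has a positive eigenvalue. Gradient ascent therefore fails when $\eta_a=\eta_b=1$ and all other rates are sufficiently small.

*Part 2.* In a market, the Jacobian of $(\lambda_i\xi_i)_{i\in C}$ in $w_C$ has negative definite symmetric part. So the block has exactly one equilibrium for given earlier actions. Induction down the hierarchy gives uniqueness.

Conversely, suppose some block is not a market. We find $H\succ0$ with $\det(H-B)<0$. If there is a knot, perturb the two pivot diagonal entries of $H^0$ slightly in opposite directions. Otherwise the block is a team with an arrow of gain $c>0$, and we stiffen the circuit $\begin{pmatrix}c/2&-c\\-1&1\end{pmatrix}$. The first part of lemma 9 gives a game in which $w^*$ is a zero of $-\xi$ of index $-1$. Since $\xi$ points inward, $-\xi$ has degree $1$ on $D$. So there is another equilibrium. ∎

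**Proof of corollary 8.** The influence matrices of $g^{(m)}$ are $\operatorname{diag}(B_{ij}(w^1),\dots,B_{ij}(w^m))$. If $g$ is organized with constant weights then so is $g^{(m)}$. It is then learnable, because the implications $2\Rightarrow3\Rightarrow1$ above do not use richness.

Conversely, for each pair of players consider the space of $(r,s)\in\mathbb R^2$ with $rB_{ij}+sB_{ji}^\top\equiv0$ on $W$. It is determined by evaluating at no more than two points. List these points for all pairs, each repeated 20 times, to obtain a point $\mathbf w\in W^m$.

At $\mathbf w$, every such combination for $g^{(m)}$ either vanishes identically or has rank at least 20. The same holds on a neighborhood, by compactness of the unit sphere in a complement of each space of relations. So $g^{(m)}$ is rich on a product of balls around $\mathbf w$, and has the same arrows there as $g$. By theorem 6 it is organized there. The values of the weights at $\mathbf w$ give linear relations that hold at all the listed points, and hence throughout $W$. ∎
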